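# Version Spaces, Partition Lattices, and Inapproximability

Claude

*Autonomous unpublished manuscript*

Running Head: Version Spaces and Inapproximability

**Abstract**

Kelly identified two NP-complete problems in version space maintenance: deciding whether a simple universal formula entails a fixed one, and deciding whether some partition with few cells avoids a given upward closure in a partition lattice. This paper shows that both remain intractable across very wide gaps. For each $\varepsilon>0$ there is an $r$ for which it is NP-hard to color a 2-colorable $r$-uniform hypergraph on $N$ vertices with $2^{(\log N)^{1-\varepsilon}}$ colors. Published NP-hardness results reach only polylogarithmically many colors, and the new gap transfers to both of Kelly's problems. For partitions of $N$ points, distinguishing 2 cells from $N^{\Omega(1/\log\log N)}$ cells is NP-hard. Distinguishing 2 cells from $(1-o(1))N$ cells is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. This last gap is asymptotically the whole height of the lattice.

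**Keywords**

- version space
- partition lattice
- entailment
- hypergraph coloring
- inapproximability

## 1. Introduction

In *Version Spaces, Structural Descriptions, and NP-Completeness*, Kelly locates two computational obstacles facing a learner of structural descriptions. One arises when hypotheses are compared with each other or with the data. The other arises when the learner searches the substitution instances of a hypothesis for one that is not yet covered. His results concern exact answers, and he closes by suggesting that approximation techniques might help.

In this paper, I show how little they can help in the worst case. First, a polynomial time reduction establishes an almost polynomial gap for coloring 2-colorable hypergraphs with edges of constant size. Second, this gap carries over to entailment and to hypothesis testing, in Kelly's language of one ternary predicate. Third, a separate reduction gives a gap for the lattice search problem that asymptotically cannot be widened.

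## 2. Structural Descriptions and Partitions

A formula is *simple* if it is a universally quantified disjunction of atoms in a ternary predicate $P$, with at most $x$ free. A simple formula $h$ proposes the definition $T(x)\leftrightarrow h$ of a target predicate $T$. A set of literals *refutes* $h$ if it is inconsistent with this definition. Kelly's Theorem 1 says that, for a suitable fixed simple $c$, it is NP-complete to decide whether a given simple $h$ entails $c$.[1]

Now consider hypotheses obtained by filling $N$ argument places of a single atom with universally quantified variables. Each corresponds to a partition of the places, and finer partitions entail coarser ones. Let Part($N$) be the lattice of these partitions. A partition is in the *upward closure* of $S\subseteq\mathrm{Part}(N)$ if some member of $S$ refines it. Kelly's second theorem establishes the NP-completeness of the following problem.

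**Partition Lattice Upward Closure Complement Search (PLUCCS)**

Given: $N$, $k$, and an explicitly listed subset $S$ of Part($N$).

To decide: whether some partition with at most $k$ cells lies outside the upward closure of $S$.

I assume that $S$ does not contain the partition into singletons, and write $\mu(S)$ for the least number of cells in a partition outside its upward closure.

A hypergraph is *$r$-uniform* if each edge has $r$ vertices. A set of vertices is *independent* if it contains no edge, and a *$K$-coloring* is a partition into at most $K$ independent sets. Replace each edge by the partition that has this edge as its only non-singleton cell. For the resulting set $S$, the number $\mu(S)$ is the chromatic number. Thus hypergraph coloring is a special case of PLUCCS.

## 3. Partition Search and Inapproximability

The strongest earlier bounds that I know for PLUCCS come from this special case. For graphs, it is NP-hard to distinguish chromatic number at most $N^{\varepsilon}$ from at least $N^{1-\varepsilon}$ (Zuckerman, 2007). Randomized quasi-polynomial reductions give the ratio $N/2^{(\log N)^{3/4+\varepsilon}}$ (Khot and Ponnuswami, 2006). Distinguishing 3 from any larger constant has recently been proved NP-hard (Fei, Minzer and Wang, 2026; OpenAI, 2026).

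For 2-colorable hypergraphs of constant uniformity, the comparison is as follows.

| Source | Number of colors shown hard | Reduction time |
|---|---|---|
| Guruswami, Håstad and Sudan, 2002 | any constant | polynomial |
| Bhangale, 2018 | $(\log N)^{\gamma}$, some $\gamma>0$ | polynomial |
| Khot and Saket, 2014b | $2^{(\log N)^{\gamma}}$, some $\gamma>0$ | quasi-polynomial |
| Huang, 2015 | $2^{(\log N)^{1/10-o(1)}}$ | quasi-polynomial |
| Theorem 1 below | $2^{(\log N)^{1-\varepsilon}}$ | polynomial |

The earlier results hold for specific small uniformities, whereas mine depends on $\varepsilon$. Khot and Saket (2014a) reach the exponent $1-\varepsilon$ by a quasi-polynomial reduction, for hypergraphs that are 2-colorable only after some vertices are deleted.

Several ideas used below are borrowed. Reading short lists of values from the coordinates where members of an independent set agree is the method of Austrin, Bhangale and Potukuchi (2019). Expander walks were used to widen independent set gaps by Alon, Feige, Wigderson and Zuckerman (1995). Recovering a stored value along a line is standard in private information retrieval (Chor, Goldreich, Kushilevitz and Sudan, 1998).

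The proofs rely on three published results. Logarithms are to base 2. A *constraint system* of arity $q$ has variables ranging over a finite alphabet $A$ and a list of $m$ constraints. Each constraint names $q$ distinct variables, its *scope*, and lists the permitted assignments to them.

**Fact 1** (Raz and Safra, 1997; Arora and Sudan, 2003).[2] There is a constant $q$ with the following property. For each constant $\kappa\ge1$, a 3CNF formula of length $n$ can be mapped in polynomial time to a constraint system of arity $q$ with $|A|\le(\log n)^{O(\kappa)}$. If the formula is satisfiable, so is the system. Otherwise, no assignment satisfies more than a fraction $(\log n)^{-\kappa}$ of the constraints.

By repeating all constraints equally often, we may assume that $m$ is a square and $m\ge n$.

**Fact 2** (Hoory, Linial and Wigderson, 2006, Theorems 3.6 and 8.2). For square $m$, one can construct in polynomial time an 8-regular multigraph on $m$ vertices with the following property. A random walk of $t$ steps from a uniform starting point stays inside any given set of density $\rho$ with probability at most $(\rho+5\sqrt2/8)^t$.

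**Fact 3** (McDiarmid, 1989). If changing one coordinate changes $f:\{0,1\}^p\to\mathbb R$ by at most 1, then under the uniform distribution $\Pr[f\le \mathbb Ef-z]\le\exp(-2z^2/p)$ for $z\ge0$.

Throughout, $\lambda=\log n$, and $n$ is sufficiently large in terms of the constants fixed.

## 4. Approximate Tests and Comparisons of Hypotheses

We first express colorings in the language of simple formulas. Given $R\subseteq V^r$, form a directed graph $G(V,R)$ as follows. Start with the elements of $V$. For each tuple $(v_1,\dots,v_r)\in R$, add a new directed path $y_1\to\dots\to y_{2r}$, together with arcs $y_{2i-1}\to v_i$ and $y_{2i}\to v_i$ for every $i$.

For a directed graph $G$, let $C[G]$ be the disjunction of $P(x,y,z)$ over its arcs $y\to z$, with all variables except $x$ universally quantified. Let $G_K=G(\{1,\dots,K\},R_K)$, where $R_K$ consists of the non-constant $r$-tuples. Put

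$$c_K=C[G_K],\qquad e_K=\{T(x)\}\cup\{\neg P(x,y,z): y\to z\text{ in }G_K\}.$$

Then $c_2,c_3,\dots$ are successively weaker formulas, and $e_2\subseteq e_3\subseteq\cdots$ are successively larger bodies of data.

**Theorem 1:** For each $0<\varepsilon<1$ there is an $r=O(\varepsilon^{-2})$ such that it is NP-hard to distinguish the following cases for an $r$-uniform hypergraph on $N$ vertices:

- it is 2-colorable;
- each independent set has fewer than $N/2^{(\log N)^{1-\varepsilon}}$ vertices.

In particular, it is NP-hard to distinguish $\mu(S)\le2$ from $\mu(S)>2^{(\log N)^{1-\varepsilon}}$, even when every member of $S$ has just one non-singleton cell, of size $r$.

**Corollary 1:** For each $0<\varepsilon<1$ there is an $r$ for which the following problem is NP-hard. Given a simple formula $h$ of length $M$, put $K=\lfloor2^{(\log M)^{1-\varepsilon}}\rfloor$ and distinguish these cases:

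- $h$ entails the fixed formula $c_2$ and is refuted by the fixed data $e_2$;
- $h$ does not entail even $c_K$ and is not refuted even by $e_K$.

**Proof of theorem:** The plan is to make any dense set of vertices supply short lists of values for the variables of many constraints. Each list will be certified by a constant number of vertices, so that edges of constant size can forbid incompatible lists. We begin with three lemmas.

**Lemma a:** Consider a fraction $\rho$ of the constraints of a system of arity $q$. Suppose each variable in their scopes has a list of at most $\ell$ values, and each of these constraints permits some assignment drawn from the lists. Then some assignment satisfies a fraction at least $\rho\ell^{-q}$ of all constraints.

Choose values independently and uniformly from the lists. Each constraint considered is satisfied with probability at least $\ell^{-q}$. Taking expectations proves the lemma.

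**Lemma b:** If $B\subseteq\{0,1\}^p$ has density at least $2^{-j}$, then there are two members of $B$ that agree in at most $\sqrt{2pj}$ coordinates.[3]

Let $f$ be Hamming distance to $B$. By Fact 3,

$$2^{-j}\le\Pr[f=0]\le\exp(-2(\mathbb Ef)^2/p),$$

so $\mathbb Ef\le\sqrt{pj/2}$. Hence some string $y$ and its complement $\bar y$ satisfy $f(y)+f(\bar y)\le\sqrt{2pj}$. Take members of $B$ nearest to $y$ and to $\bar y$. Wherever they agree, the first differs from $y$ or the second differs from $\bar y$. This proves the lemma.

**Lemma c:** Let $p$ be prime and let $U\subseteq\mathbb Z_p^b$ have at least $p$ elements. There is a linear map $\phi:\mathbb Z_p^b\to\mathbb Z_p$ such that, for every $L\subseteq\mathbb Z_p$,

$$|U\cap\phi^{-1}(L)|\le|U|\sqrt{2|L|/p}.$$

A uniformly random linear map takes equal values at two distinct points with probability $1/p$. So for some $\phi$,

$$\sum_{i\in\mathbb Z_p}|U\cap\phi^{-1}(i)|^2\le|U|+|U|^2/p\le2|U|^2/p.$$

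The lemma follows by the Cauchy–Schwarz inequality.

*Parameters.* Given a 3CNF formula, apply Fact 1 with $\kappa=q+1$. Put $\theta=\varepsilon/5$, and choose a prime $p$ between $\lambda^{1-\theta}$ and $2\lambda^{1-\theta}$. Since $p\ge\lambda^{4/5}$, we may regard $A$ as a subset of $\mathbb Z_p^b$ for an absolute constant $b$. Define the constants

$$d=\lceil(b+1)/\theta\rceil,\qquad s=\lceil3b/\theta\rceil,\qquad r=2(d+1)sq,$$

and the growing quantities

$$k=\lfloor\lambda^{1-4\theta}\rfloor,\qquad t=12(k+1),\qquad u=\lceil\lambda^\theta\rceil,\qquad D=du.$$

Let $F$ be the field with $Q=2^p$ elements, let $\mathrm{Tr}:F\to\{0,1\}$ be its trace, and fix a basis $(\omega_i)_{i\in\mathbb Z_p}$ of $F$ over the two-element field. The map

$$\beta\mapsto(\mathrm{Tr}(\beta\omega_i))_{i\in\mathbb Z_p}\tag{1}$$

is an additive bijection from $F$ to $\{0,1\}^p$.

*Vertices.* Place the multigraph of Fact 2 on the set of constraints. The vertices of our hypergraph $H$ are the triples $(w,x,\alpha)$, where $w$ is a walk of $t$ steps, $x\in F^D$, and $\alpha\in F$. There are $N=m8^tQ^{D+1}$ of them. Both $t$ and $p(D+1)$ are $O(\lambda)$, so $n\le N\le n^{O(1)}$. It follows that $k\ge(\log N)^{1-\varepsilon}$.

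Say that a variable *occurs in* $w$ if it is in the scope of a constraint visited by $w$. The number of pairs $(v,\phi)$, with $v$ occurring in $w$ and $\phi:\mathbb Z_p^b\to\mathbb Z_p$ linear, is at most

$$q(t+1)p^b\le\lambda^{b+1}\le u^d.$$

We can therefore give these pairs distinct *addresses* $z(w,v,\phi)\in F^D$, each a concatenation of $d$ standard unit vectors of $F^u$. The product of the $d$ coordinates selected by an address is 1 at that address and 0 at all other addresses for $w$. Hence any prescribed values at these addresses are taken by some polynomial of total degree at most $d$.

*Edges.* A *probe* for a variable $v$ consists of:

- a walk $w$ in which $v$ occurs, and a linear map $\phi$;
- a nonzero $y\in F^D$ and distinct nonzero $\tau_0,\dots,\tau_d\in F$;
- elements $\alpha_0,\dots,\alpha_d,\gamma\in F$.

Put $x_i=z(w,v,\phi)+\tau_iy$ and $\eta_i=\prod_{j\ne i}\tau_j/(\tau_j-\tau_i)$. By Lagrange interpolation, every polynomial $g$ of total degree at most $d$ satisfies

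$$g(z(w,v,\phi))=\sum_{i=0}^d\eta_i\,g(x_i).\tag{2}$$

The vertices of the probe are

$$(w,x_i,\alpha_i)\quad\text{and}\quad(w,x_i,\alpha_i+\eta_i\gamma),\qquad 0\le i\le d.$$

The probe *admits* a value $a\in A$ if $\mathrm{Tr}(\gamma\omega_{\phi(a)})=0$.

A *conflict* consists of a constraint and $s$ probes, not necessarily distinct, for each variable in its scope, such that no permitted assignment gives every variable a value admitted by all of its probes. A conflict has at most $r$ vertices. The edges of $H$ are all the $r$-element sets that contain the vertices of some conflict. There are polynomially many probes, and $s,q,r$ are constants, so $H$ can be constructed in polynomial time.

**Lemma d:** If the formula is satisfiable, then $H$ is 2-colorable.

Let $\sigma$ satisfy the constraint system. For each walk $w$, choose a polynomial $g_w$ of degree at most $d$ with

$$g_w(z(w,v,\phi))=\omega_{\phi(\sigma(v))}$$

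at every address. Give $(w,x,\alpha)$ the color $\mathrm{Tr}(\alpha g_w(x))$.

Suppose the vertices of a probe for $v$ all have the same color. Then $\mathrm{Tr}(\eta_i\gamma g_w(x_i))=0$ for every $i$. Summing over $i$ and using (2) gives $\mathrm{Tr}(\gamma\omega_{\phi(\sigma(v))})=0$, so the probe admits $\sigma(v)$. In a monochromatic conflict, therefore, every probe would admit the value given by $\sigma$. This is impossible because $\sigma$ satisfies the constraint. So no edge is monochromatic, which proves the lemma.

For the other direction, put $\delta=2^{-k}$ and let $I$ be a set of at least $\delta N$ vertices. Call a walk $w$ *heavy* if $I$ contains a fraction at least $\delta/2$ of the vertices with first coordinate $w$. A fraction at least $\delta/2$ of the walks are heavy.

**Lemma e:** If $v$ occurs in a heavy walk $w$, then for every linear $\phi$ there is a probe for $v$ whose vertices lie in $I$ and whose admitted set is $A\cap\phi^{-1}(L)$ for some $L$ with $|L|\le p^{1-\theta}$.

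Write $I_x=\{\alpha:(w,x,\alpha)\in I\}$, and call $x$ *rich* if $|I_x|\ge\delta Q/4$. There are at least $\delta Q^D/4$ rich points.

Fewer than $2Q^{D-1}$ lines pass through $z=z(w,v,\phi)$, and they cover $F^D$. If each had at most $d$ rich points other than $z$, there would be at most $(2d+1)Q^{D-1}$ rich points in all. But $\delta Q/4=2^{p-k-2}>2d+1$. So there are distinct rich points $x_i=z+\tau_iy$, for $0\le i\le d$, on one line through $z$ and different from $z$.

Choose $\zeta_0,\dots,\zeta_d\in F$ independently and uniformly, and put

$$B=\{\beta\in F:\zeta_i+\eta_i\beta\in I_{x_i}\text{ for all }i\}.$$

Each $\beta$ belongs to $B$ with probability at least $(\delta/4)^{d+1}$. Fix the $\zeta_i$ so that $B$ has at least this density. Apply Lemma b to the image of $B$ under (1). We obtain $\beta,\beta'\in B$ such that, with $\gamma=\beta+\beta'$, the set $L=\{i:\mathrm{Tr}(\gamma\omega_i)=0\}$ satisfies

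$$|L|\le\sqrt{2p(d+1)(k+2)}=O(\lambda^{1-5\theta/2}).$$

Since $p^{1-\theta}\ge\lambda^{1-2\theta}$, this gives $|L|\le p^{1-\theta}$. Take $\alpha_i=\zeta_i+\eta_i\beta$. Then $\alpha_i+\eta_i\gamma=\zeta_i+\eta_i\beta'$, so all vertices of the probe lie in $I$. This proves the lemma.

**Lemma f:** If $v$ occurs in a heavy walk, there are $s$ probes for $v$, with all vertices in $I$, such that at most $p$ values are admitted by all of them.

Choose the probes one at a time. Let $U$ be the set of values admitted by all probes chosen so far, so that initially $U=A$. If $|U|\le p$, take any probe supplied by Lemma e. Otherwise, choose $\phi$ by Lemma c and then a probe by Lemma e. This multiplies $|U|$ by at most $\sqrt{2p^{-\theta}}\le p^{-\theta/3}$. If $|U|$ still exceeded $p$ after $s$ steps, every step would have been of the second kind, giving $|U|\le p^{b-s\theta/3}\le1$. This contradiction proves the lemma.

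Now suppose that $I$ is independent. Call a constraint *covered* if a heavy walk visits it. More than $1/20$ of the constraints are covered, for otherwise Fact 2 would bound the fraction of heavy walks by

$$(1/20+5\sqrt2/8)^t<0.94^{12(k+1)}<2^{-(k+1)}=\delta/2.$$

For each variable in the scope of a covered constraint, fix $s$ probes by Lemma f, and let its list be the values they all admit. The set $I$ is independent and has at least $r$ elements, so it does not contain the vertices of any conflict. Thus every covered constraint permits an assignment drawn from the lists. By Lemma a, some assignment satisfies a fraction at least

$$p^{-q}/20>\lambda^{-q-1}$$

of the constraints. By Fact 1, the formula is satisfiable.

So for an unsatisfiable formula, every independent set has fewer than $2^{-k}N\le N/2^{(\log N)^{1-\varepsilon}}$ vertices. Together with Lemma d, this proves the theorem. Q.E.D.

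**Proof of corollary:** First, $C[G]$ entails $C[G_K]$ if and only if there is an arc-preserving map from $G$ to $G_K$. This is a case of Kelly's collapsing lemma, and the argument is short.

($\Leftarrow$) Instantiate the variables of $C[G]$ according to the map.

($\Rightarrow$) Take the structure whose elements are $x$ and the vertices of $G_K$, with $P$ false exactly at the triples $(x,y,z)$ for which $y\to z$ is an arc. It falsifies $C[G_K]$, and hence $C[G]$. An assignment falsifying all atoms of $C[G]$ sends arcs to arcs. Isolated vertices may be mapped anywhere.

Next, let $H$ be $r$-uniform with vertex set $V$, and let $R$ list its edges, each in some order. Then $G(V,R)$ has an arc-preserving map to $G_K$ if and only if $H$ is $K$-colorable.

($\Leftarrow$) Send each vertex to its color, and send the path of each edge to the path of its tuple of colors.

($\Rightarrow$) In both graphs, the path vertices are exactly those with outgoing arcs, and they induce disjoint directed paths with $2r$ vertices each. So the path of an edge $(v_1,\dots,v_r)$ is mapped, position by position, onto the path of some $(a_1,\dots,a_r)\in R_K$. The only common out-neighbor of positions $2i-1$ and $2i$ on the latter path is $a_i$. Hence $v_i$ is mapped to $a_i$, and the edge is not monochromatic. Vertices in no edge may be colored arbitrarily.

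Finally, $T$ does not occur in a simple formula $h$. Hence $e_K$ is consistent with $T(x)\leftrightarrow h$ exactly when $h\wedge\neg c_K$ is satisfiable. That is, $e_K$ refutes $h$ exactly when $h$ entails $c_K$.

Apply Theorem 1 with $\varepsilon/2$, and output $h=C[G(V,R)]$, or $c_2$ if $H$ has no edges. If $H$ is 2-colorable, then $h$ entails $c_2$. Otherwise $H$ needs more than $2^{(\log N)^{1-\varepsilon/2}}$ colors. That is more than $K$, since $M\le N^{O(1)}$. Q.E.D.

## 5. Prospects for Approximate Search

Theorem 1 uses only partitions with one non-singleton cell. General partitions allow larger gaps.

**Theorem 2:**

(i) For some constant $\gamma>0$, it is NP-hard to distinguish $\mu(S)\le2$ from $\mu(S)\ge N^{\gamma/\log\log N}$.

(ii) For each constant $j\ge1$, a deterministic algorithm running in time $n^{O(\log\log n)}$ maps a 3CNF formula of length $n$ to a set $S\subseteq\mathrm{Part}(N)$, with $n\le N\le n^{O(1)}$. If the formula is satisfiable, then $\mu(S)\le2$. Otherwise,

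$$\mu(S)>N-\frac{N}{(\log N)^j}.$$

**Corollary 2:** Fix $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial time procedure, given $S$ with $\mu(S)\le2$ and $N$ large, always finds a partition outside the upward closure of $S$ with at most $(1-\varepsilon)N$ cells. Under this assumption, the best polynomial time approximation ratio for nonempty $S$ is $(1-o(1))N/2$.

**Proof of theorem:** We first need a family of functions for which a few equalities leave only a few possible arguments.

**Lemma g:** Let $X$ and $B$ be sets of size at least 2, and put $\ell=\lceil5\log|X|\rceil$ and $s=\lceil5\log|B|\rceil$. In time $(|X|^s|B|^\ell)^{O(1)}$ one can construct functions $f_x:B\to\{0,1\}$, for $x\in X$, with the following property. For any $2s$ distinct elements $x_1,x'_1,\dots,x_s,x'_s$ of $X$, the set

$$L=\{b\in B:\text{for some }b'\in B,\ f_{x_i}(b)=f_{x'_i}(b')\text{ for all }i\}\tag{3}$$

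has fewer than $\ell$ elements.

Choose all values $f_x(b)$ independently and uniformly. A *bad event* is specified by $2s$ distinct elements as above, distinct $b_1,\dots,b_\ell\in B$, and arbitrary $b'_1,\dots,b'_\ell\in B$. It asserts that

$$f_{x_i}(b_a)=f_{x'_i}(b'_a)\qquad(1\le i\le s,\ 1\le a\le\ell).$$

The $s\ell$ random bits on the left are distinct, and none appears on the right. So the event has probability $2^{-s\ell}$. There are at most $|X|^{2s}|B|^{2\ell}\le2^{4s\ell/5}$ bad events, so the expected number that occur is less than 1.

Now fix the bits one at a time, never increasing the conditional expectation. Each bad event is a system of linear equations modulo 2, so Gaussian elimination gives its conditional probability. The process takes the stated time and ends with no bad event occurring. This proves the lemma.

*The construction.* Apply Fact 1, with $\kappa$ to be specified. Let $B=A^q$, regarded as the set of assignments to an ordered scope. For each constraint $C$, create a *block* of $W$ points $(C,1),\dots,(C,W)$, so that $N=mW$. Each point receives a *name* in a set $X$. The choices of $W$ and of the names differ between the two parts. Apply Lemma g to $X$ and $B$, and note that $s=O(\log\lambda)$.

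In this section, a *probe at $C$* is a sequence of $s$ ordered pairs of points such that:

- all first members lie in the block of $C$;
- all second members lie in a single block, possibly that of $C$;
- the $2s$ points have distinct names.

Its names determine a set $L$ by (3). For a variable $v$ in the scope of $C$, call it a probe *for $v$*, and say that it *admits* the values given to $v$ by members of $L$. It admits fewer than $\ell$ values.

A *conflict* is a constraint together with one probe for each variable in its scope, such that no permitted assignment gives each variable a value admitted by its probe. These probes may be at different constraints. For each conflict, put into $S$ the finest partition in which each of its $qs$ pairs lies within a cell. There are at most $m(m^2W^{2s})^q$ candidate conflicts.

*Satisfiable formulas.* Let $\sigma$ satisfy the system. Color a point with name $x$ in the block of $C$ by $f_x(\sigma|_C)$, where $\sigma|_C$ is the restriction to the scope of $C$. Let $\pi$ be the partition by color.

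Suppose each pair of a probe at $C$ is monochromatic, and its second members lie in the block of $C'$. Taking $b'=\sigma|_{C'}$ in (3) shows that $\sigma|_C\in L$. So the probe admits the values given by $\sigma$. If a member of $S$ refined $\pi$, this would hold for every probe of a conflict, which is impossible. Thus $\mu(S)\le2$.

*Unsatisfiable formulas.* Let $\pi$ lie outside the upward closure of $S$. Call $C$ *covered* if some probe at $C$ has each of its pairs within a cell of $\pi$, and let $\rho$ be the fraction of covered constraints. For each variable in the scope of a covered constraint, fix one such probe, and take the admitted values as its list.

No covered constraint forms a conflict with these probes, since the corresponding member of $S$ would refine $\pi$. Lemma a and Fact 1 therefore give

$$\rho\,\ell^{-q}\le\lambda^{-\kappa}.\tag{4}$$

We will also use a simple count. A cell of size $a$ contains at least $(a-1)/2$ disjoint pairs. Hence a partition of $Y$ points into $Z$ cells has at least $(Y-Z)/2$ disjoint pairs within its cells.

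*Part (i).* Take $\kappa=q+1$ and $W=\lceil2^{\lambda/\log\lambda}\rceil$. Let $X=\{1,\dots,W\}$, and let the name of $(C,i)$ be $i$. Then $\ell=O(\lambda/\log\lambda)$. Both $W^s$ and $|B|^\ell$ are $2^{O(\lambda)}$, so the reduction takes polynomial time.

If $\pi$ had at most $W-2s$ cells, each block would contain $s$ disjoint pairs lying within cells. Then $\rho=1$, contrary to (4). Hence $\mu(S)>W-2s$. Since $n\le N\le n^{O(1)}$, this is at least $N^{\gamma/\log\log N}$ for a suitable constant $\gamma>0$.

*Part (ii).* Take

$$\kappa=q+j+2,\qquad\eta=\lambda^{-j-1},\qquad W=\lceil4sm/\eta\rceil,$$

and let every point be its own name. Then $N=n^{O(1)}$ and $\ell=O(\lambda)$. The reduction takes time $2^{O(\lambda\log\lambda)}=n^{O(\log\log n)}$.

Suppose $\pi$ has at most $(1-\eta)N$ cells. Choose at least $\eta N/2$ disjoint pairs within its cells, and order each pair arbitrarily. If $C$ is not covered, then fewer than $s$ of these pairs lead from its block to any one block. So the uncovered blocks contain the first members of fewer than $sm^2\le\eta N/4$ pairs.

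The covered blocks must therefore contain at least $\eta N/4$ first members. They have $\rho N$ points in all, so $\rho\ge\eta/4$. But then $\rho\ell^{-q}=\Omega(\lambda^{-q-j-1})$, contrary to (4). Thus $\mu(S)>(1-\eta)N$. Finally, $\eta\le(\log N)^{-j}$ because $\log N=O(\lambda)$. Q.E.D.

**Proof of corollary:** Run the supposed procedure, within its time bound, on the instance from part (ii) with $j=1$, and check its output. For large $n$ it succeeds exactly when the formula is satisfiable. This decides satisfiability in time $n^{O(\log\log n)}$. An algorithm with approximation ratio $(1-\varepsilon)N/2$ would be such a procedure. On the other hand, $\mu(S)\ge2$ when $S$ is nonempty, so returning the partition into singletons achieves ratio $N/2$. Q.E.D.

Kelly asked whether the uncovered hypotheses at a given level of the lattice can be generated in polynomial time each. Theorem 2 gives one family of instances on which this is hard at almost every level. Refining a partition outside an upward closure keeps it outside. So in the satisfiable case there are uncovered hypotheses with every number of cells from 2 to $N$. In the unsatisfiable case, all uncovered hypotheses are confined to the bottom $o(N)$ levels.

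## 6. Conclusion

The intractability that Kelly found in version space maintenance survives very coarse approximation. It is NP-hard to separate hypotheses refuted by one fixed body of data from hypotheses that survive an almost polynomially large extension of it. Under a slightly stronger assumption than P $\ne$ NP, no efficient search of the partition lattice has an asymptotically better guarantee than returning its bottom element.

Two limitations remain. The uniformity in Theorem 1 grows as $\varepsilon$ shrinks, and I have not obtained a gap of $N^{\Omega(1)}$ with constant uniformity. The reduction in Theorem 2(ii) is slightly superpolynomial, and I leave open whether that gap is NP-hard.

## References

N. Alon, U. Feige, A. Wigderson and D. Zuckerman. (1995). Derandomized Graph Products. *Computational Complexity*, 5.

S. Arora and M. Sudan. (2003). Improved Low-Degree Testing and its Applications. *Combinatorica*, 23.

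P. Austrin, A. Bhangale and A. Potukuchi. (2019). Simplified Inapproximability of Hypergraph Coloring via t-Agreeing Families. arXiv:1904.01163.

A. Bhangale. (2018). NP-Hardness of Coloring 2-Colorable Hypergraph with Poly-Logarithmically Many Colors. *Proceedings of ICALP*.

B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. (1998). Private Information Retrieval. *Journal of the ACM*, 45.

I. Dinur, P. Harsha and G. Kindler. (2015). Polynomially Low Error PCPs with polyloglog n Queries via Modular Composition. *Proceedings of STOC*. arXiv:1505.06362.

Y. Fei, D. Minzer and S. Wang. (2026). On the Hardness of 4-to-1 Games with Perfect Completeness. arXiv:2610.12378.

V. Guruswami, J. Håstad and M. Sudan. (2002). Hardness of Approximate Hypergraph Coloring. *SIAM Journal on Computing*, 31.

S. Hoory, N. Linial and A. Wigderson. (2006). Expander Graphs and their Applications. *Bulletin of the American Mathematical Society*, 43.

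S. Huang. (2015). $2^{(\log N)^{1/10-o(1)}}$ Hardness for Hypergraph Coloring. arXiv:1504.03923.

K. T. Kelly. *Version Spaces, Structural Descriptions, and NP-Completeness*. Department of Philosophy, Carnegie Mellon University.

S. Khot and A. K. Ponnuswami. (2006). Better Inapproximability Results for MaxClique, Chromatic Number and Min-3Lin-Deletion. *Proceedings of ICALP*.

S. Khot and R. Saket. (2014a). Hardness of Finding Independent Sets in 2-Colorable and Almost 2-Colorable Hypergraphs. *Proceedings of SODA*. arXiv:1308.3247.

S. Khot and R. Saket. (2014b). Hardness of Coloring 2-Colorable 12-Uniform Hypergraphs with $2^{(\log n)^{\Omega(1)}}$ Colors. *Proceedings of FOCS*.

C. McDiarmid. (1989). On the Method of Bounded Differences. In *Surveys in Combinatorics*. Cambridge University Press.

OpenAI. (2026). Hardness of Finding Large Independent Sets in Three-Colorable Graphs. Preprint, github.com/openai/math.

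R. Raz and S. Safra. (1997). A Sub-Constant Error-Probability Low-Degree Test, and a Sub-Constant Error-Probability PCP Characterization of NP. *Proceedings of STOC*.

D. Zuckerman. (2007). Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3.

## Notes

[1] The three-atom formula printed in Kelly's theorem encodes a directed triangle. Entailment of that formula reduces to linear equations modulo 3. Adding the three reversed atoms gives the intended reduction from 3-colorability. Nothing here depends on the printed version.

[2] This is the inverse polylogarithmic case of the proved range of the "sliding scale" conjecture. That range gives logarithmic randomness, a constant number of queries, perfect completeness, error $\delta$ and alphabet size $\mathrm{poly}(1/\delta)$ for all $\delta\ge2^{-(\log n)^\beta}$, where $\beta>0$ is a constant. See Section 1 of Dinur, Harsha and Kindler (2015).

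[3] Lemma b is a weak form of Kleitman's diameter theorem, and Lemma c is the collision estimate behind the leftover hash lemma. Their proofs are included for completeness.
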